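# Counting and Almost Uniform Sampling of Neural Network Labelings on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a fully connected linear threshold network of any depth, with $k$ neurons in its first layer, $k_2$ in its second, and $W$ weights. Suppose the input dimension is large compared with the rest of the network. We prove that on $n\gg W\log k$ Gaussian points the network produces $(\kappa n/W)^{(1+o(1))W}$ labelings, where $\kappa=\min\{k,k_2\sqrt k\}$. The classical growth function bound has $k$ in place of $\kappa$. For $n\ge Wk/\kappa$, we also give a polynomial time sampler under which every labeling has probability at least $(\kappa n/W)^{-(1+\varepsilon)W}$. Both results rest on a new bound on the Gaussian surface area of monotone functions of dependent halfspaces.

## I. Introduction

Fix points $x_1,\dots,x_n\in\mathbb R^d$ and an architecture of linear threshold neurons, and let the weights vary. For one neuron, Cover's theorem [2] gives the exact number of labelings that appear. For $k$ neurons and $W$ weights, the standard substitute is the upper bound $(enk/W)^W$ of Baum and Haussler [3].

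Wu and Santhanam [1] asked how to draw one of these labelings uniformly. Their algorithm gives each labeling probability at least $(W/2enk)^W$, roughly the reciprocal of the upper bound. How close that guarantee is to uniform depends on the true number of labelings. To our knowledge, its exponent was not known for random data, even with one hidden layer.

We determine the exponent for high dimensional Gaussian data, at every depth. If the first two layers have widths $k$ and $k_2$, and $n\gg W\log k$, the number of labelings is
$$\Big(\frac nW\,\min\{k,\;k_2\sqrt k\}\Big)^{(1+o(1))W}.$$
With one hidden layer, the $k$ in the classical bound must therefore be replaced by $\sqrt k$. When $n/W$ is polynomial in $k$ and the depth is bounded, the guarantee of [1] has the right exponent exactly when $k_2\ge k^{1/2-o(1)}$. We give a sampler that has the right exponent for narrower second layers too, once $n\ge W\sqrt k/k_2$.

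The square root comes from a tradeoff. If a first layer hyperplane is nearly parallel to another one, it is cheap to describe. If it is not, then typically little of it lies on the decision boundary, so a coarse description suffices. We make the second statement precise by bounding a Gaussian surface area. The difficulty is that the normals of the hyperplanes may be linearly dependent.

Earlier lower bounds approaching that of [3] use specially chosen samples [5], [6], or the Boolean cube, where the exponent is known up to constant factors [7]. On some other samples a network does no better than a single neuron with the same number of weights [4]. For random samples, most work concerns the storage capacity, through counting [8], replica calculations [9], [11], or Gaussian comparison [10]. That question lives at $n=O(W\log k)$, below our range. Recent progress on chamber graphs [12] and approximate counting [13] bears on the single neuron case.

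Our surface area bound extends the fact that a monotone function of $k$ independent bits has total influence at most $\sqrt k$ [14]. A much stronger bound is known for intersections of halfspaces [15]. Our proof uses Bismut's integration by parts [16] while revealing the Gaussian point gradually, as in stochastic localization [17]. We also borrow the idea of conditioning away large correlations [18], and Baum's use of thin slabs [19].

## II. Setup and Notations

A neuron outputs $\sigma(w\cdot x+b)$, where $\sigma(u)=\mathbf 1\{u\ge0\}$. The network has $L\ge2$ fully connected layers of widths $k=k_1,k_2,\dots,k_L=1$, none larger than $k$. Let $W'$ be the number of parameters above the first layer, and put
$$W=kd,\qquad \alpha=n/W,\qquad \kappa=\min\{k,k_2\sqrt k\},\qquad \ell=\ln k.$$
All limits are as $k\to\infty$. The other parameters may depend on $k$ in any way, subject to
$$W'/d\to0\quad\text{and}\quad\alpha\ge1 .$$
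In particular $k=o(d)$, and the network has $(1+o(1))W$ parameters. With one hidden layer, the first condition just says $k=o(d)$.

The sample $X=\{x_1,\dots,x_n\}$ consists of independent standard Gaussian points. The set of its labelings by the network is $S_X\subset\{0,1\}^n$. "With high probability" means with probability $1-o(1)$ over $X$. We write $\phi$ for the standard normal density. The constant $C$ is absolute, and $C_\varepsilon$ depends only on $\varepsilon$.

**Problem.** Find $\ln|S_X|$ to leading order, and sample from $S_X$ in polynomial time so that each labeling has probability at least $|S_X|^{-1-\varepsilon}$.

This is the problem of [1] at the level of exponents. As in [1], algorithms may use real arithmetic and linear programming.

*Background.* We use two known facts.

First, Algorithm RS of [1, Theorem 2] takes $m$ points in $\mathbb R^d$ and returns a labeling of them by one neuron. It runs in polynomial time. Each such labeling has probability at least $1/(2^r\binom mr)$, where $r\le d+1$ is the rank of the vectors $(x_\mu,1)$. This probability is at least
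$$\big(2e(1+m/d)\big)^{-(d+1)}.\tag{1}$$

Second, a threshold function of at most $k$ bits can be realized with integer parameters of absolute value at most $(k+1)^{k+1}$ [20]. We always take the parameters above the first layer to be of this form. There are $e^{O(W'k\ell)}=e^{o(W\ell)}$ choices for them.

The *plain sampler* runs RS for each first layer neuron and draws the other parameters uniformly. It gives every labeling probability at least
$$(k\alpha)^{-(1+o(1))W}.\tag{2}$$

## III. Properties of Hyperplane Arrangements

Unit vectors $w_1,\dots,w_m$ are *$R$-spread* if $\sum_j(w_j\cdot e)^2\le R$ for every unit vector $e$. Equivalently, their Gram matrix has norm at most $R$. Throughout this section $x$ is a standard Gaussian point.

**Proposition 1.** *Let $g_1,\dots,g_m$ be jointly Gaussian, with a correlation matrix of norm at most $R$.*

1. *$\operatorname{Var}\sum_j\psi_j(g_j)\le R\sum_j\operatorname{Var}\psi_j(g_j)$.*
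2. *If $\psi_j\ge0$, then $\mathbb E\prod_j\psi_j(g_j)\le\prod_j\big(\mathbb E\,\psi_j(g_j)^R\big)^{1/R}$.*
3. *If $\mathbb E\psi_j(g_j)=0$ and $|\psi_j|\le B_j$, then $\Pr\big(|\sum_j\psi_j(g_j)|>u\big)\le2\exp\big(-u^2/(2R\sum_jB_j^2)\big)$.*

*Proof.* For (1), expand in Hermite polynomials. The degree $p$ terms have as covariance the $p$th entrywise power of the correlation matrix. By the Schur product theorem, this power has norm at most $R$. Part (2) is the inequality of Chen, Dafnis and Paouris [21, Theorem 1]. Part (3) follows from (2) and Hoeffding's lemma. ∎

Let $g_j=w_j\cdot x+\beta_j$ and $f(x)=F(\sigma(g_1),\dots,\sigma(g_m))$, with $F$ Boolean. Call $F$ *unate* if it is increasing or decreasing in each variable. Threshold functions are unate.

The hyperplane $\{g_j=0\}$ is *pivotal* at one of its points if changing the $j$th input of $F$ there changes the output. Put
$$\pi_j=\phi(\beta_j)\Pr(j\text{ is pivotal}\mid g_j=0),\qquad \theta_j=\min\Big\{1,\ \min_{l\ne j}|w_j\pm w_l|\Big\},$$
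where the minimum includes both signs. Thus $\pi_j$ is the contribution of hyperplane $j$ to the Gaussian surface area of $f$.

**Theorem 1.** *Fix $\varepsilon>0$ and let $k$ be large. For at most $k$ distinct hyperplanes with $\ell$-spread normals and arbitrary offsets, and for any unate $F$,*
$$\sum_j\pi_j\sqrt{\theta_j}\le k^{1/2+\varepsilon}.$$

The proof is in the Appendix. The majority of $k$ orthogonal halfspaces shows that the exponent $1/2$ is optimal.

**Proposition 2.** *Take at most $k$ hyperplanes with $\ell$-spread normals, a unate $F$, and widths $0\le\delta_j\le\lambda\sqrt{\theta_j}$. For fixed $\varepsilon$ and large $k$, the bits $\sigma(g_j)$ with $|g_j|>\delta_j$ determine the value of $F$ with probability at least $1-2\lambda k^{1/2+\varepsilon}$.*

*Proof.* Let $s_j=\pm1$ be the direction in which $F$ is monotone in its $j$th variable. Let $f_u$ be the function with offsets $\beta_j+us_j\delta_j$. Up to a null set, the value is undetermined exactly when $f_1(x)>f_{-1}(x)$.

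By the divergence theorem, $\frac{d}{du}\mathbb Ef_u=\sum_j\delta_j\pi_j(u)$. Apply Theorem 1 and integrate over $[-1,1]$. Two hyperplanes can coincide only if both have $\theta_j=\delta_j=0$, and we separate these by an arbitrarily small change of offsets. ∎

**Proposition 3.** *Let $f$ and $f'$ each be a function of at most $k$ halfspaces through the origin with $2$-spread normals. Let $D\le1/k$. Suppose $\mathcal H$ is a set of hyperplanes of $f$ such that*

- *each is pivotal on at least a third of its Gaussian area, and*
- *the normal of each is at distance at least $D$, up to sign, from every other normal of $f$ and of $f'$.*

*Then $\Pr(f\ne f')\ge|\mathcal H|D/6000$.*

*Proof.* Let $\tau=D/300$. Take $H\in\mathcal H$ with normal $\nu$, and a standard Gaussian point $y$ in $H$. For any other normal $\nu'$,
$$\Pr(|\nu'\cdot y|\le2\tau)\le2\tau/\sin\angle(\nu,\nu').$$
At most 8 normals have $(\nu\cdot\nu')^2>1/2$, and for those the sine is at least $D/2$. So these probabilities sum to at most $2\tau(16/D+3k)<1/6$.

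Hence, with probability at least $1/6$, $H$ is pivotal at $y$ and every $|\nu'\cdot y|$ exceeds $2\tau$. Along the segment $y+[-\tau,\tau]\nu$, the function $f$ then changes value and $f'$ does not. They disagree on half of the segment.

This gives disagreement of measure at least $\tau/20$ for each $H$. The sets obtained from different $H$ are disjoint, since $H$ is the only hyperplane within distance $\tau$ of a point on such a segment. ∎

## IV. Counting and Sampling Labelings

Section IV-A constructs a random coarse description of a network. Section IV-B uses it to count the labelings, and Section IV-C turns it into a sampler.

### A. Sketching a network

Fix $\varepsilon\in(0,1/10)$. In this subsection assume $k_2\le\sqrt k$ and $\alpha\le k^{1/\varepsilon}$, so that $\kappa=k_2\sqrt k$. The plain sampler will cover the other cases. Set
$$t=k^\varepsilon,\qquad \eta=\frac{k^{-4\varepsilon}}\alpha,\qquad \gamma=\frac\eta k,\qquad \theta_*=\frac{k_2^2}k,\qquad \delta(\theta)=\frac{\eta\sqrt\theta}\kappa .$$
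Note that $\delta(\theta_*)=\gamma$, and that $\delta(\theta)\le\theta$ for $\theta\ge\theta_*$.

We may take the first layer weights $w_j$ to be unit vectors, since a constant neuron can be imitated on $X$ by using a large bias. Let $\bar b_j$ be the bias $b_j$ clipped to $[-2t,2t]$.

A *sketch* consists of parameters for the upper layers and, for each $j\le k$,

- a vector $z_j\in(\gamma/\sqrt d)\mathbb Z^d$ with $|z_j|\le2$,
- a bias $\tilde b_j\in\gamma\mathbb Z\cap[-3t,3t]$, and
- a radius $e_j$, which is either $6\gamma$ or a power of two in $(6\gamma,1]$.

There are at most $k^{C_\varepsilon W}$ sketches.

Neuron $j$ is *undecided* at $x$ if $|z_j\cdot x+\tilde b_j|\le2te_j$. Otherwise its *predicted* output is $\sigma(z_j\cdot x+\tilde b_j)$. A point is *critical* if the predicted outputs fail to determine the output of some second layer neuron. This is easy to test, by maximizing and minimizing that neuron's input over the undecided bits.

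A sketch *fits* a network if the following hold.

- **(F1)** The upper parameters agree, and $|w_j-z_j|\le e_j$ and $|\bar b_j-\tilde b_j|\le e_j$ for all $j$.
- **(F2)** The critical points have Gaussian measure at most $k^{-\varepsilon}/\alpha$.
- **(F3)** If $\kappa\alpha\ge k$, then $\mathbb Ee^{M(x)/\ell}\le2$. Here $M(x)$ counts the $j$ with $e_j>6\gamma$ and $|w_j\cdot x+\bar b_j|\le4te_j$.

Under (F1), suppose $|(w_j-z_j)\cdot x|\le te_j$. Then either the prediction for $j$ equals $\sigma(w_j\cdot x+\bar b_j)$, or $j$ is undecided and $|w_j\cdot x+\bar b_j|\le4te_j$.

> **Algorithm 1: SKETCH.** Every choice is uniform.
>
> 1. Choose the upper parameters, the biases $\tilde b_j$ and the radii $e_j$.
> 2. Choose an integer between $0$ and $C_\varepsilon k$, and that many unit vectors in $\mathbb R^d$. Let $V$ be their span.
> 3. Choose $I\subset\{1,\dots,k\}$. For each $j\in I$, choose a power of two $\bar\theta_j\in[\theta_*,2]$. Either declare $j$ a root, or choose a parent $p(j)\in I$ and a sign.
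> 4. For $j\in I$, parents first, choose $\tilde u_j$ in a ball. For a root it is the ball of radius 2 about the origin. Otherwise it is the ball of radius $3\bar\theta_j$ about $\pm\tilde u_{p(j)}$. Put $\tilde u_j=0$ for $j\notin I$.
> 5. For each $j$, choose $\tilde a_j$ in the ball of radius 2 in $V$, and $\tilde\rho_j\in[0,1]$. Round $\tilde a_j+\tilde\rho_j\tilde u_j$ to the grid to get $z_j$.
>
> If the parent relation has a cycle, or some $|z_j|>2$, return any fixed sketch.

**Lemma 1.** *For every network, SKETCH returns a sketch that fits it with probability at least $(\kappa\alpha)^{-W}k^{-5\varepsilon W}$.*

*Proof.* We exhibit a successful run and bound its probability.

*The subspace.* Given $V$, write $w_j=a_j+\rho_ju_j$, with $a_j\in V$, $\rho_j\ge0$ and $u_j$ a unit vector in $V^\perp$. Let $I=\{j:\rho_j\ge\gamma\}$. We want $(u_j)_{j\in I}$ to be $\ell$-spread.

Start from $V=\{0\}$ and suppose they are not. With probability at least $9^{-d}$, the next random unit vector $e$ is within $1/4$ of a top eigenvector of $\sum_Iu_ju_j^{\mathsf T}$. Then $\sum_I(u_j\cdot e)^2\ge\ell/2$.

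Adding $e$ to $V$ multiplies $\rho_j^2$ by at most $1-(u_j\cdot e)^2$. It therefore lowers the potential $\sum_j\ln\max\{\rho_j^2,\gamma^2/3\}$ by at least $\ell/2$. The range of this potential is $O_\varepsilon(k\ell)$, so $O_\varepsilon(k)$ such steps suffice. This fixes the constant in Step 2, and that step succeeds with probability $e^{-O_\varepsilon(W)}$.

*The directions.* For $j\in I$ let $d_j=\min_{l\in I\setminus\{j\}}|u_j\pm u_l|$, with $d_j=1$ if $|I|=1$. Let $\bar\theta_j$ be $\max\{d_j,\theta_*\}$ rounded up to a power of two, and put $\delta_j=\delta(\bar\theta_j)$.

Point each $j$ to its nearest neighbor, breaking ties by a fixed order on pairs. If $|I|>1$, each component of the resulting graph contains exactly one pair that point to each other. Make one member of that pair the root. Every other index takes its nearest neighbor as parent. Then $\bar\theta_{p(j)}\le\bar\theta_j$, and a root has the same $\bar\theta$ as its partner. Step 3 guesses all this with probability $e^{-O(k\ell)}$.

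In Step 4 we ask that $|\tilde u_j-u_j|\le\delta_j$ for all $j\in I$. If this holds for the parent of $j$, the target ball for $j$ lies inside the ball being sampled. A root and its partner thus succeed together with probability
$$\Big(\frac{\delta_j}2\cdot\frac{\delta_j}{3\bar\theta_j}\Big)^d=\Big(\frac{\eta^2}{6\kappa^2}\Big)^d .$$
Every other index succeeds with probability at least $(\eta/5\kappa)^d$. So Step 4 succeeds with probability at least $(\eta/5\kappa)^W$.

*The remaining choices.* Let $I_1=\{j\in I:\rho_j\delta_j>2\gamma\}$. We ask for $e_j\in[3\rho_j\delta_j,6\rho_j\delta_j]$ on $I_1$ and $e_j=6\gamma$ elsewhere. We also ask for the correct upper parameters, and for $\tilde a_j,\tilde\rho_j,\tilde b_j$ to be within $\gamma$ of $a_j,\rho_j,\bar b_j$.

Since $\dim V=O_\varepsilon(k)=o(d)$, all this has probability $e^{-o(W\ell)}$. The whole run has at least the stated probability. On it, $|w_j-z_j|\le4\gamma+\rho_j\delta_j$ for $j\in I$, and $|w_j-z_j|\le3\gamma$ otherwise. So (F1) holds.

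*Proof of (F2).* Outside a set of measure $Ctk\gamma=Ct\eta$, we have

- $|(w_j-z_j)\cdot x|\le te_j$ for every $j$,
- no $j\notin I_1$ is undecided, and
- $\sigma(w_j\cdot x+\bar b_j)=\sigma(a_j\cdot x+\bar b_j)$ for every $j\notin I$.

Condition on the projection of $x$ to $V$. This fixes the bits $\sigma(a_j\cdot x+\bar b_j)$ for $j\notin I$. Each second layer neuron becomes a unate function of the bits $\sigma(g_j)$, $j\in I$, where $g_j=(w_j\cdot x+\bar b_j)/\rho_j$. These halfspaces have the $\ell$-spread normals $u_j$.

An undecided $j\in I_1$ has $|g_j|\le24t\delta_j$. Since $\delta_j>2\gamma$ on $I_1$, we have $d_j>\theta_*$ there, and hence $\delta_j\le C(\eta/\kappa)\sqrt{\min\{1,d_j\}}$. Apply Proposition 2 to each second layer neuron, with zero widths outside $I_1$. The critical measure is at most
$$Ct\eta+Ck_2\,\frac{t\eta}\kappa\,k^{1/2+\varepsilon}\le\frac{Ck^{-2\varepsilon}}\alpha .$$

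*Proof of (F3).* Under the same conditioning, $M$ has mean at most $Ctk\eta/\kappa$. This is $o(1)$ when $\kappa\alpha\ge k$. Proposition 1(2) now gives $\mathbb Ee^{M/\ell}=1+o(1)$. ∎

Next we pass from Gaussian measure to the sample. Put $q=\lceil d/t\rceil$.

**Lemma 2.** *There is $C_1=C_1(\varepsilon)$ such that the following hold with high probability.*

- *(a) For every unit vector $e$, fewer than $q$ sample points have $|e\cdot x_\mu|>t$.*
- *(b) Every sketch that fits some network has at most $C_1W$ critical sample points.*
- *(c) Suppose $\kappa\alpha\ge k$. For every such sketch and every set $P$ of at most $2C_1W$ sample points, at most $Wk^\varepsilon/2$ pairs $(j,x)$ with $x\in P$ are undecided.*

*Proof.* (a) A $q\times d$ Gaussian matrix has norm at most $3\sqrt d$, except with probability $e^{-d/2}$. There are $\binom nq=e^{o(d)}$ sets of $q$ points, so with high probability this holds for all of them. But $q$ points violating (a) would give norm at least $t\sqrt q>3\sqrt d$.

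(b) For one sketch, (F2) bounds the failure probability by $(ek^{-\varepsilon}/C_1)^{C_1W}$. Choose $C_1$ large and sum over the $k^{C_\varepsilon W}$ sketches.

(c) A neuron with $e_j=6\gamma$ and $|z_j|\ge1/2$ is undecided on a slab containing at most $Ck^{-3\varepsilon}d$ sample points in expectation. There are at most $k^{C_\varepsilon d}$ such slabs. As in (b), all of them contain $O_\varepsilon(d)$ points. These neurons therefore contribute $O_\varepsilon(W)$ pairs.

For the other neurons, fix for each sketch one network that it fits, independently of $X$. By (a), they contribute at most $kq+\sum_{x\in P}M(x)$ pairs. For a fixed sketch and a fixed index set, (F3) gives
$$\Pr\Big(\sum_{x\in P}M(x)>Wk^\varepsilon/4\Big)\le2^{2C_1W}\exp\big(-Wk^\varepsilon/4\ell\big).$$
There are only $k^{O_\varepsilon(W)}$ choices of sketch and index set. ∎

Given a network and a sketch that fits it, define the *exceptional sets*
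$$E_j=\{x\in X:\ |w_j\cdot x|>t\ \text{ or }\ |(w_j-z_j)\cdot x|>te_j\}.$$
By (a), $|E_j|<2q$. At a sample point outside $E_j$, clipping the bias does not change the output of neuron $j$, and any prediction for that neuron is correct.

There are $e^{o(W)}$ possible tuples $(E_1,\dots,E_k)$. Their union has at most $2kq=o(W)$ points.

### B. The number of labelings

**Theorem 2.** *If $n/(W\ln k)\to\infty$, then with high probability*
$$\ln|S_X|=(1+o(1))\,W\ln\frac{\kappa n}W .$$
*The upper bound holds for every $n\ge W$.*

*Proof.* Fix a small $\varepsilon>0$. Note that $\kappa\alpha\ge\sqrt k$.

*Upper bound.* If $k_2>\sqrt k$ or $\alpha>k^{1/\varepsilon}$, then $k\alpha\le(\kappa\alpha)^{1+\varepsilon/2}$. So (2) gives $|S_X|\le(\kappa\alpha)^{(1+\varepsilon)W}$.

Otherwise, assume the conclusions of Lemma 2, and pick one network for each labeling in $S_X$. If a sketch fits a network, it determines the label of every sample point that is neither critical nor exceptional. A given sketch therefore fits at most $2^{C_1W}e^{o(W)}$ of the chosen networks. Summing Lemma 1 over these networks yields
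$$|S_X|\le(\kappa\alpha)^Wk^{5\varepsilon W}2^{C_1W}e^{o(W)}\le(\kappa\alpha)^{(1+11\varepsilon)W}.$$

*Lower bound.* We construct a random network for which two independent copies rarely give the same labeling. Put
$$K=\lfloor k/2\rfloor,\qquad m=\min\{k_2,\sqrt k\},\qquad a=m^2/6k,$$
so that $\kappa^2=km^2$. Choose a uniformly random orthonormal frame $u_1,v_1,\dots,u_K,v_K$. The first layer has zero biases and normals $\nu_j^\pm=u_j\cos a\pm v_j\sin a$, which are 2-spread. Let
$$\xi_j=\sigma(\nu_j^+\cdot x)-\sigma(\nu_j^-\cdot x),\qquad S=\sum_j\xi_j .$$
For Gaussian $x$, the $\xi_j$ are independent and symmetric, each with variance at most $a$.

Let $J$ be a set of $k_2$ consecutive integers containing all those of absolute value below $k_2/2$. The second layer computes $\mathbf 1\{S>r\}$ for $r\in J$, and the output $f$ is the parity of these bits. If $L=2$, there is just one bit. If $L\ge3$, one third layer neuron computes the parity as an alternating sum, and later layers copy it.

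Each of the $2K$ hyperplanes is pivotal on at least a third of its area. Indeed, on half of its area, crossing it moves $\xi_j$ between 0 and 1. Independently of this, $S-\xi_j$ has variance at most $m^2/12$, so it lies in $J$ with probability at least $2/3$.

Let $f,f'$ be independent copies of this network, and put
$$D=\frac{6000\ln(\kappa\alpha)}{\varepsilon K\alpha}.$$
The hypothesis on $n$ gives $D=o(1/k)$, so $D\le\min\{a,1/k\}$. Call a normal of $f$ *matched* if it is within $D$ of a normal of $f'$, up to sign.

Suppose at least $\varepsilon K$ normals are unmatched. Proposition 3 gives $\Pr_x(f\ne f')\ge\ln(\kappa\alpha)/\alpha$. Then $f$ and $f'$ agree on $X$ with probability at most $(\kappa\alpha)^{-W}$.

Otherwise, both $\nu_j^+$ and $\nu_j^-$ are matched for at least $(1-\varepsilon)K$ indices $j$. Condition on $f'$ and on the earlier pairs. Then $\nu_j^+$ is uniform on the unit sphere of a space of dimension $p\ge d-k$. Given $\nu_j^+$, the vector $\nu_j^-$ is uniform on a sphere of radius $\sin2a\ge a$ in a space of dimension $p-1$.

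A ball of radius $D$ covers at most a fraction $(D/r)^{p-1}$ of a sphere of radius $r$ in $\mathbb R^p$. So pair $j$ is matched with conditional probability at most
$$4k^2(D^2/a)^{d-k-2}=(\kappa\alpha)^{-(2-o(1))d}.$$
Summing over the at most $2^K$ sets of matched pairs, this case has probability at most $(\kappa\alpha)^{-(1-2\varepsilon)W}$.

For every fixed $X$, the two networks agree on $X$ with probability at least $1/|S_X|$. Hence $\mathbb E\,|S_X|^{-1}\le2(\kappa\alpha)^{-(1-2\varepsilon)W}$. By Markov's inequality, $|S_X|\ge(\kappa\alpha)^{(1-3\varepsilon)W}$ with high probability. ∎

### C. Sampling for networks of any depth

The plain sampler wastes probability on hidden bits that cannot affect the output. A sketch identifies a small set of points that matter for each neuron, and we run RS only on those.

> **Algorithm 2: SAMPLE.**
>
> 1. If $k_2>\sqrt k$ or $\alpha>k^{1/\varepsilon}$, run the plain sampler and stop.
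> 2. Run SKETCH.
> 3. For each $j$, choose a size uniformly from $\{0,\dots,2q\}$, and then a uniform set $E_j\subset X$ of that size.
> 4. Let $P$ be the union of the critical sample points and all the $E_j$. Let $P_j$ consist of $E_j$ and the points of $P$ at which $j$ is undecided.
> 5. For each $j$, label $P_j$ using RS. By linear programming, find a neuron with these labels on $P_j$ that agrees with every prediction for $j$ on $X\setminus P_j$.
> 6. Output the labeling given by these neurons and the upper parameters of the sketch. If some program is infeasible, output a constant labeling.

**Theorem 3.** *Fix $\varepsilon\in(0,1/10)$ and suppose $n\ge Wk/\kappa$. SAMPLE runs in time polynomial in $n$ and $W$, and its output always lies in $S_X$. With high probability over $X$, every labeling in $S_X$ is output with probability at least*
$$(\kappa n/W)^{-(1+7\varepsilon)W}.$$
*If also $n/(W\ln k)\to\infty$, then with high probability this is at least $|S_X|^{-1-8\varepsilon}$.*

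*Proof.* The running time and the membership in $S_X$ are clear from the steps. If the algorithm stops in Step 1, use (2). Otherwise, assume the conclusions of Lemma 2, and fix a network that produces the desired labeling.

Step 2 returns a sketch that fits this network with the probability given in Lemma 1. Step 3 then returns its exceptional sets with probability $e^{-o(W)}$. In that case $|P|\le2C_1W$, and Lemma 2(c) gives $\sum_j|P_j|\le Wk^\varepsilon$.

By (1) and the inequality of arithmetic and geometric means, RS reproduces the true outputs of every neuron $j$ on $P_j$ with probability at least
$$\big(2e(1+k^\varepsilon)\big)^{-k(d+1)}.$$

When all this happens, the true neurons satisfy the requirements of Step 5, so the programs are feasible. Any solutions agree with the true first layer at every point of $P$. At a point outside $P$ they agree with it on all predicted bits, and those bits determine the second layer. So the output is the desired labeling.

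The product of the three probabilities is at least $(\kappa\alpha)^{-W}k^{-7\varepsilon W}$, and $k\le\kappa\alpha$. The last assertion follows from Theorem 2. ∎

**Remark 1.** These results determine exponents only. They do not give the constant factor guarantee $\Omega(1/|S_X|)$ asked for in [1]. We also do not know whether the exponent in Theorem 3 can be attained in polynomial time when $W\ln k\ll n\ll Wk/\kappa$.

## References

[1] C. Wu and N. P. Santhanam, "Almost uniform sampling from neural networks," arXiv:1912.04994, 2019.

[2] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, 1965.

[3] E. B. Baum and D. Haussler, "What size net gives valid generalization?" *Neural Computation*, vol. 1, 1989.

[4] A. Kowalczyk, "Counting function theorem for multi-layer networks," in *NIPS*, 1993.

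[5] W. Maass, "Neural nets with superlinear VC-dimension," *Neural Computation*, vol. 6, 1994.

[6] A. Sakurai, "Tighter bounds of the VC-dimension of three-layer networks," in *World Congress on Neural Networks*, 1993.

[7] P. Baldi and R. Vershynin, "The capacity of feedforward neural networks," *Neural Networks*, vol. 116, 2019.

[8] G. J. Mitchison and R. M. Durbin, "Bounds on the learning capacity of some multi-layer networks," *Biol. Cybern.*, vol. 60, 1989.

[9] R. Monasson and R. Zecchina, "Weight space structure and internal representations: a direct approach to learning and generalization in multilayer neural networks," *Phys. Rev. Lett.*, vol. 75, 1995.

[10] M. Stojnic, "Capacity of the treelike sign perceptrons neural networks with one hidden layer – RDT based upper bounds," arXiv:2312.08244, 2023.

[11] S. Nishiyama and M. Ohzeki, "Solution space and storage capacity of fully connected two-layer neural networks with generic activation functions," arXiv:2404.13404, 2024.

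[12] T. Marc, "Edge-isoperimetric inequalities in chamber graphs of hyperplane arrangements," arXiv:2604.01061, 2026.

[13] "An FPRAS for counting no-broken-circuit bases via weighted flags," arXiv:2612.26431, 2026.

[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] A. Klivans, R. O'Donnell and R. Servedio, "Learning geometric concepts via Gaussian surface area," in *FOCS*, 2008.

[16] J.-M. Bismut, *Large Deviations and the Malliavin Calculus*. Birkhäuser, 1984.

[17] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[18] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *FOCS*, 2011.

[19] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, vol. 4, 1988.

[20] S. Muroga, *Threshold Logic and Its Applications*. Wiley, 1971.

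[21] W.-K. Chen, N. Dafnis and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015.

[22] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*, 1964, formula 22.14.17.

## Appendix: Proof of Theorem 1

Assume $\varepsilon<1$, and let $s_j=\pm1$ be the direction of monotonicity in variable $j$. We build a random vector $U$ for which $U\cdot w_j$ is close to $s_j\sqrt{\theta_j}$ when $x$ is on hyperplane $j$. The flux of $U$ through the boundary of $\{f=1\}$ is then close to $\sum_j\pi_j\sqrt{\theta_j}$, and integration by parts bounds this flux. We construct $U$ one scale at a time, each term correcting the error left by the earlier ones.

Below, $\Lambda$ denotes a quantity of size at most $\ell^{C_\varepsilon}$, which may change from line to line. *Negligible* means smaller than every fixed negative power of $k$.

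### Scales

Put $T=k^{\varepsilon/4}$, $N=\lceil4/\varepsilon\rceil$ and $\tau_i=T^{-i}$. Then $1/(kT)\le\tau_N\le1/k$.

Write $x=\Delta_1+\dots+\Delta_{N+1}$, with independent $\Delta_i\sim\mathcal N(0,v_iI)$. Here $v_i=\tau_{i-1}^2-\tau_i^2$ for $i\le N$, and $v_{N+1}=\tau_N^2$. Let $\mathcal F_i$ be generated by $\Delta_1,\dots,\Delta_i$, and set
$$g_j^i=\mathbb E[g_j\mid\mathcal F_i],\qquad \omega_j^i=\tau_i^{-1}\phi(g_j^i/\tau_i).$$
Thus $\omega_j^i$ is the conditional density of $g_j$ at zero. It is a martingale in $i$, with mean at most 1.

### Clusters

Join $j$ and $l$ if $\min|w_j\pm w_l|<T^{-2}$, and call the components *clusters*. A cluster has at most $4\ell$ members. Otherwise a connected set of $\lfloor4\ell\rfloor+1$ members would all have inner product above $1/2$ in absolute value with one of them, contradicting the spread condition.

Pick a representative $w_c$ in each cluster $c$. Replacing $(w_j,\beta_j,s_j)$ by its negative where needed, we may assume $|w_j-w_c|\le4\ell T^{-2}$ for $j\in c$.

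Write $\rho_{lc}=w_l\cdot w_c$. Call $c$ *near* $l$ if $|\rho_{lc}|>1/2$, and *far* otherwise. Both $\sum_c\rho_{lc}^2$ and $\sum_l\rho_{lc}^2$ are at most $\ell$. So each $l$ has at most $4\ell$ near clusters, and each cluster is near at most $4\ell$ indices.

### The corrections

Start with residuals $r_j^0=s_j\sqrt{\theta_j}$. At step $i\in\{1,\dots,N\}$, call $j\in c$ *live* if
$$|g_j^{i-1}|\le\ell\tau_{i-1}\qquad\text{and}\qquad|g_j^{i-1}+w_c\cdot\Delta_i|\le2\ell\tau_i .$$
Let $y_c$ be $r_j^{i-1}$ for the first live $j\in c$, or zero if there is none. Define
$$\bar y_c=\mathbb E[y_c\mid\mathcal F_{i-1}],\qquad \psi_c=y_c-\bar y_c,\qquad U_i=\sum_c\psi_cw_c,\qquad r_j^i=r_j^{i-1}-U_i\cdot w_j .$$
Given $\mathcal F_{i-1}$, each $\psi_c$ is a centered function of the single Gaussian variable $w_c\cdot\Delta_i$.

We measure the error by $Q_i=\mathbb E\sum_j\omega_j^i(r_j^i)^2$. Our main task is to prove
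$$Q_i\le\Lambda kT^2\tau_i .\tag{3}$$

The conditional probability that $j$ is live is at most $C\ell\tau_i\omega_j^{i-1}$. To see this, note that when $|g_j^{i-1}|\le\ell\tau_{i-1}$, the conditional density of $g_j^{i-1}+w_c\cdot\Delta_i$ on $[-2\ell\tau_i,2\ell\tau_i]$ is at most $2e^{2\ell^2/T}\omega_j^{i-1}$. It follows that
$$\mathbb E\sum_c(\psi_c^2+\bar y_c^2)=\mathbb E\sum_cy_c^2\le C\ell\tau_iQ_{i-1}.\tag{4}$$

Outside an event of negligible probability, the following hold for all $i,j,l$, where $c$ is the cluster of $j$:
$$\begin{gathered}|r_j^i|\le\Lambda,\qquad|U_i\cdot(w_j-w_l)|\le\Lambda|w_j-w_l|,\\ |w_j\cdot\Delta_i|\le\ell\tau_{i-1}/2,\qquad|(w_j-w_c)\cdot\Delta_i|\le\tau_i .\end{gathered}\tag{5}$$
The second line consists of Gaussian tail bounds. For the first, suppose all $|r_j^{i-1}|\le B$, and let $e$ be a fixed unit vector. Proposition 1(3) gives
$$\Pr\big(|U_i\cdot e|>2B\ell^2\mid\mathcal F_{i-1}\big)\le2e^{-\ell^2/2}.$$
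Now induct over the $N$ steps.

We always have $|r_j^i|\le(3k)^i$ and $\omega_j^i\le kT$. So the failure of (5) contributes negligibly to the expectations below.

To prove (3), split the new residual as $r_l^i=A_l+B_l-Z_l$, where
$$A_l=r_l^{i-1}-\sum_{c\text{ near }l}\rho_{lc}y_c,\qquad B_l=\sum_{c\text{ near }l}\rho_{lc}\bar y_c,\qquad Z_l=\sum_{c\text{ far}}\rho_{lc}\psi_c .$$

### The means

The term $B_l$ is $\mathcal F_{i-1}$-measurable. The martingale property, Cauchy–Schwarz and (4) give
$$\mathbb E\sum_l\omega_l^iB_l^2\le\frac{16\ell^2}{\tau_{i-1}}\,\mathbb E\sum_c\bar y_c^2\le\frac\Lambda TQ_{i-1}.\tag{6}$$

### The far clusters

Work conditionally on $\mathcal F_{i-1}$. Put $Y_l=w_l\cdot\Delta_i/\sqrt{v_i}$, and define $Y_c$ likewise. The weight $\omega_l^i$ is a function of $Y_l$ whose Lebesgue integral is $v_i^{-1/2}$. Therefore
$$\mathbb E[\omega_l^iZ_l^2]\le v_i^{-1/2}\sup_y\phi(y)\,\mathbb E[Z_l^2\mid Y_l=y].$$

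We first bound the conditional variance. Given $Y_l$, the far variables $Y_c$ have variances at least $3/4$, so their correlation matrix has norm at most $4\ell/3$. The density of $Y_l$ given a far $Y_c$ is at most 1, so $\phi(y)\,\mathbb E[\psi_c^2\mid Y_l=y]\le\mathbb E\psi_c^2$. By Proposition 1(1),
$$\phi(y)\operatorname{Var}(Z_l\mid Y_l=y)\le\frac{4\ell}3\sum_c\rho_{lc}^2\,\mathbb E\psi_c^2 .$$

For the conditional mean, expand $\psi_c=\sum_{p\ge1}\hat\psi_c(p)h_p(Y_c)$ in orthonormal Hermite polynomials. There is no constant term because $\psi_c$ is centered. Then
$$\mathbb E[Z_l\mid Y_l=y]=\sum_{c\text{ far}}\ \sum_{p\ge1}\rho_{lc}^{p+1}\hat\psi_c(p)h_p(y).$$
Cramér's inequality [22] gives $\phi(y)h_p(y)^2\le1$. Since $|\rho_{lc}|\le1/2$ for far clusters,
$$\phi(y)\,\mathbb E[Z_l\mid Y_l=y]^2\le\Big(2\sum_c\rho_{lc}^2\|\psi_c\|_2\Big)^2\le4\ell\sum_c\rho_{lc}^2\,\mathbb E\psi_c^2 .$$

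Sum over $l$, remove the conditioning and use (4). We obtain
$$\mathbb E\sum_l\omega_l^iZ_l^2\le\frac\Lambda TQ_{i-1}.\tag{7}$$

### The near clusters

The weight $\omega_l^i$ is negligible unless $|g_l^i|\le\ell\tau_i$. Assume this inequality and (5). Then $l$ is live, and every live $j$ has $|g_j^i|\le3\ell\tau_i$.

In the cluster $c$ of $l$ we have $y_c=r_j^{i-1}$ for some live $j\in c$, and $0\le1-\rho_{lc}\le1/T$. Hence
$$|A_l|\le\frac{|r_l^{i-1}|}T+2|r_l^{i-1}-r_j^{i-1}|+\Lambda\,\mathbf 1\{\text{another cluster near }l\text{ has a live member}\}.\tag{8}$$
The first term contributes $O(Q_{i-1}/T^2)$ to $\mathbb E\sum_l\omega_l^iA_l^2$.

For the other two terms, put $D_{jl}=\min|w_j\pm w_l|$. Given $g_l^i$, the variable $g_j^i$ is Gaussian with standard deviation at least $D_{jl}/3$. So for $D_{jl}>0$,
$$\mathbb E\big[\omega_l^i\,\mathbf 1\{|g_j^i|\le3\ell\tau_i\}\big]\le C\ell\tau_i/D_{jl}.\tag{9}$$

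Let $j\ne l$ be in the same cluster as $l$. Then $|r_l^0-r_j^0|\le\sqrt{\theta_l}+\sqrt{\theta_j}\le2\sqrt{D_{jl}}$. This is where the weights $\sqrt{\theta_j}$ in the theorem are used. Together with (5), it gives
$$(r_l^{i-1}-r_j^{i-1})^2\le\Lambda D_{jl}.$$
The factor $D_{jl}$ cancels the denominator in (9), and the term vanishes if $D_{jl}=0$. Summing over the at most $4\ell$ choices of $j$, the second term of (8) contributes at most $\Lambda\tau_i$ for each $l$.

The other clusters near $l$ have at most $16\ell^2$ members in all, and each has $D_{jl}\ge T^{-2}$. By (9), the third term contributes at most $\Lambda T^2\tau_i$ for each $l$.

Combining these estimates with (6) and (7),
$$Q_i\le\frac\Lambda TQ_{i-1}+\Lambda kT^2\tau_i .$$
Since $Q_0\le k$ and $N$ depends only on $\varepsilon$, (3) follows by induction.

### Integration by parts

The spread condition, (3) and (4) give $\mathbb E|U_i|^2\le\ell\,\mathbb E\sum_c\psi_c^2\le\Lambda kT^3\tau_i^2$. Each $U_i$ is $\mathcal F_i$-measurable, so the summands of
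$$G=\sum_{i=1}^N\frac{U_i\cdot\Delta_{i+1}}{v_{i+1}}$$
are orthogonal. Since $v_{i+1}\ge\tau_i^2/2$, we get $\mathbb EG^2\le\Lambda kT^3$.

Let $\tilde f(y)=\mathbb Ef(y+\Delta_{N+1})$ and $x'=x-\Delta_{N+1}$. By the divergence theorem, $\nabla\tilde f(x')=\sum_js_jp_jw_j$. Here $p_j$ is the integral of the $\mathcal N(x',\tau_N^2I)$ density over the pivotal part of hyperplane $j$. It satisfies $0\le p_j\le\omega_j^N$ and $\mathbb Ep_j=\pi_j$.

Gaussian integration by parts in each $\Delta_{i+1}$ gives
$$\mathbb E[f(x)G]=\mathbb E\Big[\nabla\tilde f(x')\cdot\sum_iU_i\Big]=\sum_j\mathbb E\big[p_js_j(r_j^0-r_j^N)\big].$$
Finally, by Cauchy–Schwarz, (3) and $\tau_N\le1/k$,
$$\sum_j\pi_j\sqrt{\theta_j}\le\sqrt{\mathbb EG^2}+\sum_j\mathbb E\big[\omega_j^N|r_j^N|\big]\le\Lambda\sqrt{kT^3}+\sqrt{kQ_N}\le k^{1/2+\varepsilon}.\qquad∎$$
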